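\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Supp}{Supp}

\title{Coordinated Offers Under Preference Uncertainty:\\
Exact Clearing on Average, Near Clearing in Every Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies admissions markets in which students learn their preferences after offers are made and each program may randomize its last offer. Ho (2025) shows that such markets can be cleared on average. I show that, if programs can correlate their last offers, the market can be cleared on average while every realized list of offers keeps each program's expected enrollment below its capacity plus one. The constant one is optimal. Alternatively, both excess enrollment and the vacancies of programs that reject applicants can be kept below two. Under gross substitutes, a strongly polynomial algorithm finds such a lottery exactly. It has at most $n+1$ outcomes for $n$ programs, and its cutoff is the greatest element of the lattice of market-clearing cutoffs under the correlation it selects. Without gross substitutes, such lotteries still exist, but finding one is PPAD-hard.
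\end{abstract}

\section{Introduction}

A program that sends offers before applicants know what they want cannot tell how many will accept. Ho (2025) proposes that each program admit students in order of priority and randomize the last admission. The main result of that paper, its Proposition 4.1, says that under any information structure some vector of randomized cutoffs equates expected demand with capacity, and that these vectors form a complete lattice.

Two difficulties remain. First, the expectation is taken over the programs' own coin flips as well as over students' preferences. A program can be exactly full on average and yet, once the coins are flipped, expect twice its capacity. Second, the result gives no finite procedure for finding the cutoffs. With independent coins, the only market-clearing cutoff may be irrational even with three students.

This paper resolves both difficulties by treating the correlation among the coins as part of the design. Each program still randomizes only its last offer, so priorities are respected exactly as before.

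The first result holds for arbitrary decision rules. Take any $\alpha\ge1$ and let $\beta=\alpha/(\alpha-1)$. Every market-clearing cutoff can be implemented so that no student's lottery changes and, in every draw, expected enrollment exceeds capacity by less than $\alpha$. At programs that reject someone, it also falls short by less than $\beta$. The two leading cases are $(\alpha,\beta)=(1,\infty)$ and $(2,2)$. The bounds do not depend on the size of the market.

The second result assumes gross substitutes, which holds throughout Ho's model. I give a strongly polynomial algorithm that outputs an exactly market-clearing lottery with these guarantees and with at most $n+1$ outcomes, where $n$ is the number of programs. The algorithm only needs to ask how likely a given student is to choose each program from a given set. Its output is maximal: students' choice sets cannot be enlarged without violating a priority or an expected capacity.

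The last part of the paper examines the limits of these results. A market-independent bound on excess enrollment is attainable if and only if $\alpha\ge1$. It can be combined with a market-independent bound on vacancies if and only if $\alpha>1$. Without gross substitutes, the computational problem is PPAD-hard.

\subsection{Related Literature}

Once the correlation is fixed, the market is a continuum economy. Its lattice structure under substitutes is known from Azevedo and Leshno (2016) and Ho (2025); see also Alkan and Gale (2003). Existence without substitutes follows from continuity, as in Che, Kim, and Kojima (2019). I include these two short arguments for completeness and claim no novelty for them. Distributions over choice sets are used as design variables by Ashlagi and Shi (2016), and Ashlagi and Shi (2014) recorrelate school lotteries while preserving individual chances.

One related literature implements random or fractional allocations. In Kesten and \"Unver (2015) and Imamura and Kawase (2026), the lottery assigns seats and can meet capacities exactly. Here it controls only the offers, and some excess is unavoidable. Nguyen and Vohra (2018) and Cs\'aji (2025) round fractional stable matchings to near-feasible ones. My rounding lemma adapts the method of Beck and Fiala (1981) and the one-sided count of Karp et al.\ (1987), in a mean-preserving form (see Bansal, 2024). The method is standard; the guarantees for offer lotteries and the lower bounds are, to my knowledge, new.

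Another literature concerns computation. With known preferences, stable allocations can be found in strongly polynomial time (Ba\"{\i}ou and Balinski, 2002; Dean and Munshi, 2010); Karzanov (2024) treats weak orders. The closest results for random choice come from Fan and Kim (2026) and Chen and Daskalakis (2026), who approximate fixed points of $\ell_1$-nonexpansive maps. Cutoff adjustment under gross substitutes is such a map, so their methods clear the market up to an error $\varepsilon$ in a number of steps polynomial in the market size and $\log(1/\varepsilon)$. They also anticipate ingredients of my algorithm. Fan and Kim (Section 4) move probability along the edges of a grid cell, Chen and Daskalakis follow a homotopy of distributions, and both prune the support after each step. What I add is a pivot rule that reaches an exact and maximal solution in a number of steps independent of the numerical data. Its progress measure is modeled on Schrijver (2000), and its linear algebra on Chandrasekaran (1970).

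Section 2 sets up the model, and Section 3 explains coordinated offers through two examples. Section 4 states the main results, Section 5 shows their limits, and Section 6 concludes. Proofs are in the Appendix.

\section{Model}

The students are $S=\{s_1,\dots,s_t\}$, and $P$ is a set of $n$ programs. Program $p$ has a capacity $M_p>0$ and a strict priority order. The rank of $s_k$ at $p$ is $r_p(s_k)\in\{1,\dots,t\}$, with $1$ the best.

\subsection{Preference Uncertainty and Decision Rule}

A state $\omega$, drawn from a prior $\psi$, determines preferences. Student $s_k$ observes a realization $i$ of her signal $\pi_k$. If she holds offers from a nonempty set $C\subseteq P$, she accepts $p\in C$ with probability $\sigma_k(C)(p\mid i,\omega)$. All that matters below is the vector $d_k(C)\in\mathbb R^P$ of choice probabilities,
\[
d_{kp}(C)=\sum_{\omega,i}\psi(\omega)\,\pi_k(i\mid\omega)\,\sigma_k(C)(p\mid i,\omega).
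\]
I allow $d_k(C)$ to be any probability vector supported on $C$, and I set $d_k(\emptyset)=0$. In particular, what a student learns may depend on the offers she holds.

\begin{definition}
The market satisfies \textbf{gross substitutes} if $d_{kp}(C')\le d_{kp}(C)$ for all $k$ and all $p\in C\subseteq C'$.
\end{definition}

If signals do not depend on offers and students maximize posterior expected utility without ties, gross substitutes holds for every signal profile. This is the main model of Ho (2025). The more general decision rules in that paper's appendix satisfy the condition by assumption.

\subsection{Cutoff and Choice Set}

A deterministic cutoff $\bar b\in\{0,\dots,t\}^P$ gives $s_k$ the choice set $C(s_k,\bar b)=\{p: r_p(s_k)\le\bar b_p\}$. The resulting demand is
\[
D(\bar b)=\sum_k d_k\big(C(s_k,\bar b)\big).
\]
Thus $D_p(\bar b)$ is the enrollment that $p$ expects once all offers have been sent.

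An \textbf{offer lottery} is a distribution over deterministic cutoffs in which each coordinate takes one value or two consecutive values. The cutoffs in its support are its \textbf{draws}, and its mean $b\in[0,t]^P$ is its \textbf{ex-ante cutoff}. If a student has any chance of an offer from $p$, then every student ranked above her receives that offer for sure. This is the ex-ante no-envy property of Ho (2025).

\section{Matching with Coordinated Offers}

\subsection{Matching Process}

A \textbf{scheme} $\nu$ is the distribution of a random vector $U\in[0,1)^P$ whose coordinates are each uniform. Programs announce $b$, the vector $U$ is drawn independently of states and signals, and offers are sent according to $\bar b=\lfloor b+U\rfloor$. Students then choose. Write $D^\nu(b)=\mathbb E\,D(\lfloor b+U\rfloor)$.

Every pair $(\nu,b)$ generates an offer lottery with mean $b$. Conversely, take an offer lottery with mean $b$, and let $x_p=b_p-\lfloor b_p\rfloor$. Draw $\bar b$, and then draw $U_p$ uniformly from $[1-x_p,1)$ if $\bar b_p>b_p$ and from $[0,1-x_p)$ otherwise. This defines a scheme that generates the given lottery at $b$.

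\begin{definition}
The cutoff $b$, or its offer lottery, \textbf{clears the market} if $D^\nu_p(b)\le M_p$ for all $p$, with equality whenever $b_p<t$. The set of such cutoffs is $MC^\nu$.
\end{definition}

The main text of Ho (2025) uses the \emph{independent} scheme. Its appendix uses the \emph{common} scheme, in which all coordinates of $U$ coincide.

\subsection{Two Examples}

All examples contain a safety program $o$ with capacity $t+1$. It is never full, so it admits everyone in any market-clearing lottery. A student's \emph{list} gives, in order, the programs she ranks above $o$. Unless stated otherwise, she learns her list and takes the best available program.

\begin{example}\label{ex:irr}
Programs $p$ and $q$ have capacity one and rank $s_1,s_2,s_3$ in this order. Student $s_1$ has list $(p)$ with probability $5/6$ and the empty list otherwise. Student $s_2$ is the same with $q$ in place of $p$. Student $s_3$ ranks $p,q,o$ uniformly at random.

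Neither program can fill its seat without $s_3$. Let $x$ and $y$ be her chances of an offer from $p$ and from $q$, and let $z$ be her chance of both. The demand for $p$ is $5/6+x/2-z/6$, so market clearing means $3x-z=3y-z=1$. The unique solution is $x=y=(3-\sqrt5)/2$ under the independent scheme and $x=y=1/2$ under the common scheme. The two schemes are therefore not equivalent, and the first may have no rational solution.
\end{example}

\begin{example}\label{ex:over}
Let $m$ be even. For $j=1,\dots,m$, program $p_j$ has capacity one and ranks $f_j$ first and $s_j$ second. Student $f_j$ has list $(p_j)$ with probability $1/2$ and the empty list otherwise. Student $s_j$ has list $(p_j,q)$. Program $q$ has capacity $m/2$ and ranks $s_1,\dots,s_m$ first.

Market clearing requires each $p_j$ to admit $s_j$ with probability $1/2$, and $q$ to admit all those who are turned down. Demand for $q$ thus reaches $m$, twice its capacity, with probability $1/2$ under the common scheme. Under the independent scheme it is binomial, with standard deviation $\sqrt m/2$ and maximum $m$. If instead the programs $p_j$ form pairs and exactly one in each pair makes its last offer, demand for $q$ always equals its capacity.
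\end{example}

\section{Main Result}

\subsection{Market-Clearing in Every Draw}

\begin{definition}
A deterministic cutoff $\bar b$ \textbf{clears the market up to $(\alpha,\beta)$} if $D_p(\bar b)<M_p+\alpha$ for every $p$, and $D_p(\bar b)>M_p-\beta$ for every $p$ with $\bar b_p<t$.
\end{definition}

Throughout this section, $\alpha\ge1$ and $\beta=\alpha/(\alpha-1)$, with $\beta=\infty$ when $\alpha=1$.

\begin{proposition}\label{prop:round}
For any choice probabilities, the following hold.
\begin{enumerate}
\item[(a)] $MC^\nu$ is nonempty for every scheme $\nu$.
\item[(b)] For every $b\in MC^\nu$ there is a scheme $\nu'$ such that $b\in MC^{\nu'}$, every student has the same distribution over choice sets under $(\nu',b)$ as under $(\nu,b)$, and every draw of $(\nu',b)$ clears the market up to $(\alpha,\beta)$.
\item[(c)] Some market-clearing offer lottery has at most $n+1$ draws, all of which clear the market up to $(\alpha,\beta)$.
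\end{enumerate}
\end{proposition}

The reason is that a student takes at most one seat, however many offers she holds. Only a few programs can therefore be at risk of a large deviation, relative to the number of unresolved choice sets. This leaves room to resolve some uncertainty while holding the expected demand of those programs fixed.

To state the second result, say that one offer lottery \textbf{dominates} another if, for each student, the two random choice sets can be coupled so that the first always contains the second. A market-clearing lottery is \textbf{maximal} if every offer lottery that dominates it and has expected demand at most $M$ gives each student the same distribution over choice sets.

\begin{proposition}\label{prop:main}
Under gross substitutes, there are a scheme $\nu$ and an ex-ante cutoff $b$ such that:
\begin{enumerate}
\item[(a)] $MC^\nu$ is a nonempty complete lattice, and $b$ is its greatest element;
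\item[(b)] the offer lottery of $(\nu,b)$ has at most $n+1$ draws, all of which clear the market up to $(\alpha,\beta)$;
\item[(c)] this lottery is maximal among the offer lotteries of all schemes.
\end{enumerate}
Moreover, a deterministic algorithm computes the lottery exactly, using a number of arithmetic operations, comparisons, and evaluations of the functions $d_k$ that is polynomial in $n$ and $t$ alone. If $\alpha$, the capacities, and the choice probabilities are rational with at most $L$ bits each, then all numbers it uses are rational with bit length polynomial in $n$, $t$, and $L$.
\end{proposition}

The algorithm starts with no offers and raises capacities proportionally from zero. Each program extends its next offer first in those events where the student holds the fewest offers. A small choice set that has been used up then cannot return while the marginal students stay the same, and this bounds the number of steps by $O(tn^5)$. Once the market clears, a second phase extends offers within groups of programs that merely exchange students among themselves.

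\subsection{Discussion}

Proposition \ref{prop:round}(b) applies to every point of the lattice in Ho (2025). Because each student's lottery is unchanged, so are her expected utility and the welfare comparisons of that paper. Proposition \ref{prop:main} retains existence and the lattice, and adds control of every draw, a small support, and exact computation. Implementing it takes one public draw from a list of at most $n+1$ cutoffs.

Both results use the freedom to choose the scheme. By Example \ref{ex:over}, no market-independent bound on the draws holds under the independent or the common scheme. By Example \ref{ex:irr}, an exact rational output is impossible under the independent one.

The bounds concern enrollment conditional on the offers, averaged over states and signals. They control the risk created by the programs' randomization. They do not remove the risk that comes from uncertain preferences.

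\section{The Limits of Coordination}

\subsection{Excess Enrollment and Vacancies}

The next result uses only markets from the main model of Ho (2025), with integer capacities and fully revealing signals.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$, there is a market in which every market-clearing offer lottery has a draw that fails to clear up to $(\alpha,\infty)$.
\item[(b)] For every integer $\ell\ge1$, there is a market in which every market-clearing offer lottery has a draw that fails to clear up to $(1+4^{-(2\ell+1)},\ell)$.
\end{enumerate}
\end{proposition}

Together with Proposition \ref{prop:round}, this identifies exactly the values of $\alpha$ that can be guaranteed in all markets: $\alpha\ge1$ with no bound on vacancies, and $\alpha>1$ with some finite bound. In part (b), keeping excess enrollment near one forces a chain of programs to make their last offers together, which drains a program that they all feed.

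\subsection{Learning from Offers}

Suppose that a student learns about her preferences only if a particular program admits her and invites her to visit. That offer can then raise her demand for other programs, so gross substitutes fails. Proposition \ref{prop:round} still applies, but computation changes.

\begin{proposition}\label{prop:ppad}
Without gross substitutes, finding a market-clearing offer lottery is PPAD-hard. This holds even if students maximize expected utility and each student's signal is either always received or received exactly when one given program admits her.
\end{proposition}

\section{Concluding Remark}

Correlating last offers lets a market clear exactly on average and nearly in every draw, and under gross substitutes it makes exact computation efficient. Two questions remain open. For $\alpha=1+\eta$ with $\eta$ small, I show only that the best vacancy bound is at least of order $\log(1/\eta)$ and at most $1+1/\eta$. I also do not know whether the greatest market-clearing cutoff of the common scheme can be found in strongly polynomial time.

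\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alkan, A., \& Gale, D. (2003). Stable schedule matching under revealed preference. \emph{Journal of Economic Theory}, 112.

Ashlagi, I., \& Shi, P. (2014). Improving community cohesion in school choice via correlated-lottery implementation. \emph{Operations Research}, 62.

Ashlagi, I., \& Shi, P. (2016). Optimal allocation without money: An engineering approach. \emph{Management Science}, 62.

Azevedo, E. M., \& Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124.

Ba\"{\i}ou, M., \& Balinski, M. (2002). The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27.

Bansal, N. (2024). On a generalization of iterated and randomized rounding. \emph{Theory of Computing}, 20(6).

Beck, J., \& Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3.

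Chandrasekaran, R. (1970). A special case of the complementary pivot problem. \emph{Opsearch}, 7.

Che, Y.-K., Kim, J., \& Kojima, F. (2019). Stable matching in large economies. \emph{Econometrica}, 87.

Chen, F., \& Daskalakis, C. (2026). Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939.

Chen, X., Deng, X., \& Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3).

Cs\'aji, G. (2025). Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.

Dean, B. C., \& Munshi, S. (2010). Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. \emph{Journal of Research of the National Bureau of Standards}, 71B.

Fan, C., \& Kim, J. (2026). Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.

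Gale, D., Kuhn, H. W., \& Tucker, A. W. (1950). On symmetric games. In \emph{Contributions to the Theory of Games I}.

Ho, Y.-T. (2025). Matching under preference uncertainty: Random allocation, informativeness, and welfare. arXiv:2511.09988.

Imamura, K., \& Kawase, Y. (2026). Stable and fair random allocations in a two-sided discrete-concave market. arXiv:2606.18574.

Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., \& Vazirani, V. V. (1987). Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 2.

Karzanov, A. V. (2024). On stable assignments generated by choice functions of mixed type. arXiv:2401.11556.

Kesten, O., \& \"Unver, M. U. (2015). A theory of school-choice lotteries. \emph{Theoretical Economics}, 10.

Nguyen, T., \& Vohra, R. (2018). Near-feasible stable matchings with couples. \emph{American Economic Review}, 108.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80.

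\endgroup

\appendix

\section{An Alternative Form of Offer Lottery}

A \emph{profile} $\lambda=(\lambda_k)_k$ gives each student a distribution over subsets of $P$. Its demand and dimension are
\[
D(\lambda)=\sum_k\sum_C\lambda_k(C)\,d_k(C),\qquad \dim\lambda=\sum_k\big(|\Supp\lambda_k|-1\big).
\]
A \emph{selection} picks one set from each student's support.

Let $c_p\in\{0,\dots,t\}$ be the largest number such that the top $c_p$ students at $p$ hold its offer for sure. Program $p$ is \emph{open} if $c_p<t$, and then $k(p)$ denotes its \emph{marginal student}, who has rank $c_p+1$. The profile is \emph{orderly} if, for every $p$, no student with rank greater than $c_p+1$ ever holds $p$. An orderly profile \emph{clears} if $D(\lambda)\le M$, with equality at open programs.

The profile of an offer lottery with mean $b$ is orderly, with $c_p=\lfloor b_p\rfloor$, and it determines $b$. Conversely, every selection from an orderly profile is the list of choice sets of a cutoff with $\bar b_p\in\{c_p,c_p+1\}$. Hence every joint distribution with marginals $\lambda_k$ is an offer lottery with profile $\lambda$. It clears the market if and only if $\lambda$ clears.

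\paragraph{Reduction.}
Call $\lambda$ \emph{reduced} if the vectors $(e_k,d_k(C))\in\mathbb R^{t+n}$, for all $k$ and $C\in\Supp\lambda_k$, are linearly independent. Here $e_k$ is the $k$th unit vector. A reduced profile has $\dim\lambda\le n$, so each support has at most $n+1$ sets.

If $\lambda$ is not reduced, move its weights along a linear dependence until one of them vanishes, and repeat. This is Carath\'eodory's procedure, and I call it \emph{reducing} $\lambda$. It preserves $D(\lambda)$ and only shrinks supports. It therefore weakly raises each $c_p$, keeps an orderly profile orderly, and keeps a clearing profile clearing.

\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:round}}

\begin{lemma}\label{lem:round}
Every profile $\lambda$ is the list of marginals of a distribution on at most $1+\dim\lambda$ selections $(C_k)_k$, each satisfying
\begin{equation}\label{eq:close}
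-\beta<\sum_k d_{kp}(C_k)-D_p(\lambda)<\alpha\qquad\text{for all }p.
\end{equation}
\end{lemma}

\begin{proof}
Consider profiles $\mu$ whose supports lie in those of $\lambda$. Program $p$ is \emph{settled} at $\mu$ if every selection from $\mu$ satisfies \eqref{eq:close} for $p$. A settled program stays settled when supports shrink. Call $\mu$ \emph{admissible} if $D_p(\mu)=D_p(\lambda)$ for every unsettled $p$. The profile $\lambda$ is admissible. An admissible profile of dimension zero is a single selection, and it satisfies \eqref{eq:close} for all $p$.

I claim that an admissible $\mu$ of dimension $m\ge1$ is a mixture of two admissible profiles of smaller dimension. Define
\[
u_p=\sum_k\max_{C\in\Supp\mu_k}d_{kp}(C)-D_p(\mu),\qquad
v_p=D_p(\mu)-\sum_k\min_{C\in\Supp\mu_k}d_{kp}(C).
\]
A student with one set in her support contributes nothing to these numbers. Suppose that she has $s\ge2$ sets. Bounding each maximum by a sum, her contribution to $\sum_pu_p$ is at most
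\begin{equation}\label{eq:count}
\sum_{C\in\Supp\mu_k}\big(1-\mu_k(C)\big)\sum_p d_{kp}(C)\le s-1.
\end{equation}
Her contribution to $\sum_pv_p$ is at most $1\le s-1$. Thus $\sum_pu_p\le m$ and $\sum_pv_p\le m$.

Let $E$ be the set of unsettled programs. By admissibility, each $p\in E$ has $u_p\ge\alpha$ or $v_p\ge\beta$. Let $V$ be the $m$-dimensional space of signed weights on the supports of $\mu$ that sum to zero for each student. I show that the linear functions $D_p$, $p\in E$, have rank less than $m$ on $V$.

Suppose first that $\alpha>1$. The numbers $u_p$ and $v_p$ are both zero or both positive, so $u_p/\alpha+v_p/\beta>1$ for $p\in E$. These quantities sum over all programs to at most $m(1/\alpha+1/\beta)=m$. Hence $|E|<m$.

Suppose next that $\alpha=1$. Then $|E|\le\sum_pu_p\le m$, and only the case $|E|=m$ needs attention. In that case $u_p=0$ for $p\notin E$, so these $D_p$ vanish on $V$. Also \eqref{eq:count} is tight, so $\sum_pd_{kp}(C)=1$ on every support with at least two sets, and $\sum_{p\in P}D_p$ vanishes on $V$. Hence $\sum_{p\in E}D_p$ vanishes on $V$, and the rank is less than $m$.

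In both cases there is a nonzero $\Delta\in V$ that leaves $D_p$ unchanged for all $p\in E$. Move from $\mu$ along $\Delta$, and separately along $-\Delta$, until a weight vanishes. The two endpoints prove the claim.

Now maintain a weighted list of admissible profiles with mean $\lambda$, starting from $\lambda$ itself. In each round, split every listed profile of positive dimension. Then apply Carath\'eodory's procedure to the weights until the listed profiles are affinely independent. They lie in an affine space of dimension $\dim\lambda$, so at most $1+\dim\lambda$ remain. After at most $\dim\lambda$ rounds, all of them have dimension zero.
\end{proof}

For part (a), note that $\Pr(\lfloor b+U\rfloor\ne\lfloor b'+U\rfloor)\le\|b-b'\|_1$, so $D^\nu$ is continuous. By Brouwer's theorem, some $b$ equals the projection of $b+M-D^\nu(b)$ onto $[0,t]^P$. We cannot have $b_p=0$, since then $D^\nu_p(b)=0<M_p$. If $0<b_p<t$, then $D^\nu_p(b)=M_p$. If $b_p=t$, then $D^\nu_p(b)\le M_p$. Thus $b\in MC^\nu$.

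For part (b), apply Lemma \ref{lem:round} to the profile $\lambda$ of $(\nu,b)$. The result is an offer lottery with the same profile, and Section 3.1 turns it into a scheme. We have $D_p(\lambda)\le M_p$ for every $p$. If $\bar b_p<t$ in some draw, then $p$ is open and $D_p(\lambda)=M_p$. So \eqref{eq:close} implies that every draw clears up to $(\alpha,\beta)$.

For part (c), reduce a clearing profile before applying the lemma. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\paragraph{Step 1: Gaps.}
Fix an orderly profile $\lambda$. A \emph{gap} of an open program $p$ is a set $C\in\Supp\lambda_{k(p)}$ with $p\notin C$. Every open program has a gap. For any student $k$ and any $p\notin C$, the vector $a=d_k(C\cup\{p\})-d_k(C)$ satisfies
\begin{equation}\label{eq:sign}
a_q\le0\ \text{ for all }q\ne p,\qquad \sum_{q\in P}a_q\ge0.
\end{equation}
The first property is gross substitutes. The second holds because the entries of $d_k(C\cup\{p\})$ sum to one. Write $a(p,C)$ for this vector when $k=k(p)$.

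For $Q\subseteq P$, let $F^Q_k(C)=\sum_{q\in Q}d_{kq}(C)$. By \eqref{eq:sign}, adding a member of $Q$ to $C$ cannot lower $F^Q_k$. Consequently,
\begin{equation}\label{eq:squeeze}
\text{if } C\subseteq C',\quad p\in C'\setminus C\subseteq Q,\quad\text{and } F^Q_k(C')=F^Q_k(C),\quad\text{then } F^Q_k(C\cup\{p\})=F^Q_k(C).
\end{equation}

A gap $C$ of $p\in Q$ is \emph{$Q$-neutral} if $F^Q_{k(p)}(C\cup\{p\})=F^Q_{k(p)}(C)$. By \eqref{eq:sign}, this holds exactly when $a(p,C)$ sums to zero and vanishes outside $Q$. A $Q$-neutral gap is therefore $Q'$-neutral for every $Q'\supseteq Q$.

Call a set $Q$ of open programs \emph{neutral} if each member has a $Q$-neutral gap. Unions of neutral sets are neutral, so there is a largest one, $Q^*(\lambda)$, possibly empty. To find it, start from all open programs and repeatedly delete a member that has no neutral gap with respect to the current set.

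\paragraph{Step 2: A matrix fact.}
Let $A$ be a square matrix with nonpositive off-diagonal entries and nonnegative column sums. If $y\ge0$ and $Ay\le0$, then $Ay=0$, because the entries of $Ay$ have a nonnegative sum. This has two consequences.

First, suppose that $Ag=0$ with $g\ne0$. Then $A_{qq}|g_q|\le\sum_{p\ne q}|A_{qp}||g_p|$ for each $q$, so $A|g|\le0$ and hence $A|g|=0$. A singular $A$ thus has a nonzero, nonnegative null vector.

Second, suppose that $A$ is nonsingular and $Ah\ge0$. Write $h=h^+-h^-$ for the positive and negative parts. If $h_q\ge0$, then $(Ah^-)_q\le0$. If $h_q<0$, then $(Ah^-)_q\le(Ah^+)_q\le0$. So $Ah^-=0$, which gives $h\ge0$.

\paragraph{Step 3: The algorithm.}
Start with $\tau=0$ and with every student holding the empty set. Repeat the following iteration.
\begin{enumerate}
\item If $\tau<1$, let $Q$ be the set of open programs and call all their gaps \emph{eligible}. If $\tau=1$, let $Q=Q^*(\lambda)$ and call the $Q$-neutral gaps eligible. Stop if $Q=\emptyset$.
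\item For each $p\in Q$, choose an eligible gap $C_p$ of smallest cardinality. Let $A_{qp}=a_q(p,C_p)$ for $q,p\in Q$. If $A$ is singular, take a nonzero $h\ge0$ with $Ah=0$ and set $\bar\theta=\infty$. Otherwise, set $h=A^{-1}(M_q)_{q\in Q}$ and $\bar\theta=1-\tau$.
\item Simultaneously for all $p\in Q$, move weight $\theta h_p$ from $C_p$ to $C_p\cup\{p\}$ in $\lambda_{k(p)}$. Here $\theta\le\bar\theta$ is the largest number that keeps all weights nonnegative. If $A$ is nonsingular, add $\theta$ to $\tau$.
\item Reduce $\lambda$.
\end{enumerate}

By \eqref{eq:sign}, Step 2 applies to $A$, so $h$ is nonnegative and nonzero in both cases. When $\tau=1$, the columns of $A$ sum to zero, so $A$ is singular. The move raises the expected total number of offers at rate $\sum_ph_p>0$, so its net direction is nonzero and lowers some weight. Only the sets $C_p$ can lose weight. Hence $0<\theta<\infty$, and in each iteration either $\tau$ rises to $1$ or some $C_p$ leaves the support of $\lambda_{k(p)}$.

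I claim that, at the start of each iteration,
\begin{equation}\label{eq:inv}
\lambda\text{ is orderly and reduced, and } D(\lambda)\le\tau M \text{ with equality at open programs.}
\end{equation}
This is true initially. Every new set contains a set of the old support, so no $c_p$ falls. Only $k(p)$ gains offers from $p$, so the profile stays orderly. For $q\in Q$, demand changes by $\theta(Ah)_q$, which equals the change in $\tau M_q$. For $q\notin Q$ there are two cases. If $\tau<1$, then $q$ is not open and its demand weakly falls by \eqref{eq:sign}. If $\tau=1$, its demand is unchanged by neutrality. This proves \eqref{eq:inv}.

If the algorithm stops, then either no program is open or $\tau=1$. In both cases $\lambda$ clears and $Q^*(\lambda)=\emptyset$.

\paragraph{Step 4: The number of iterations.}
Consider an iteration that leaves $c=(c_p)_p$ unchanged. Any set that is new to the support of $\lambda_{k(p)}$ has the form $C_q\cup\{q\}$, with $q\in Q$ and $k(q)=k(p)$. Such a set has the following property.
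\begin{quote}
$(*)$ If $C_q\cup\{q\}$ is a gap of $p$ after the iteration, then $C_q$ was a gap of $p$ before it. If the iteration began with $\tau=1$, $Q'\supseteq Q\cup\{p\}$, and $C_q\cup\{q\}$ is $Q'$-neutral for $p$, then so was $C_q$.
\end{quote}
The first assertion is immediate. For the second, with $F=F^{Q'}_{k(p)}$,
\[
F(C_q\cup\{q,p\})=F(C_q\cup\{q\})=F(C_q),
\]
where the last equality holds because $C_q$ is $Q$-neutral for $q$. Now apply \eqref{eq:squeeze}.

Suppose that $\tau=1$, and let $Q'$ be the union of $Q$ and the new value of $Q^*$. By $(*)$, every member of $Q'$ had a $Q'$-neutral gap before the iteration. So $Q'$ was neutral, and $Q'=Q$. Thus $Q^*$ can only shrink while $c$ is unchanged.

An \emph{epoch} is a maximal run of iterations that start with the same $c$, the same $Q$, and either all with $\tau<1$ or all with $\tau=1$. The vector $c$ is nondecreasing, so it takes at most $nt+1$ values. For each value there is at most one epoch with $\tau<1$ and at most $n$ epochs with $\tau=1$.

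Within an epoch, for $p\in Q$, let $\rho_p\in\{0,\dots,n-1\}$ be the smallest cardinality of an eligible gap of $p$. Let $N_p\in\{1,\dots,n+1\}$ be the number of eligible gaps of that cardinality. The eligibility of a set that stays in the support does not change. By $(*)$ with $Q'=Q$, each new eligible gap of $p$ strictly contains an old one, so its cardinality exceeds $\rho_p$. Therefore $(\rho_p,-N_p)$ never falls in the lexicographic order. Between consecutive iterations of the epoch some $C_p$ leaves the support, and the pair strictly rises for that $p$.

An epoch thus has at most $n^2(n+1)$ iterations. The algorithm stops after at most $(nt+1)n^2(n+1)^2=O(tn^5)$ iterations.

\paragraph{Step 5: The output and its cost.}
Apply Lemma \ref{lem:round} to the final profile $\lambda$, whose dimension is at most $n$. As in the proof of Proposition \ref{prop:round}, this gives a market-clearing lottery that satisfies part (b). Let $b$ be its mean and $\nu$ a scheme that generates it.

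Each iteration involves $O(t+n)$ sets and $O(n)$ linear systems. The lemma takes at most $n$ rounds with at most $2(n+1)$ listed profiles, and whether a program is settled is read off from $u_p$ and $v_p$. So the numbers of operations and evaluations are polynomial in $n$ and $t$.

Suppose now that the data are rational. Every move or reduction step replaces $z=(\lambda,\tau)$ by $z+\theta\Delta$. The direction $\Delta$ is found by Gaussian elimination from the capacities and choice probabilities alone, and does not involve the current weights. Hence $K\Delta$ is integral for a positive integer $K$, and both have polynomial bit length. The elimination itself can be done with numbers of polynomial length (Edmonds, 1967).

The step size is either $1-\tau$ or $z_j/|\Delta_j|$ for some $j$. So a step multiplies a common denominator of $z$ by $K$ or by $|K\Delta_j|$. Bit lengths therefore grow additively over polynomially many steps, while all coordinates stay in $[0,1]$.

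Each profile listed in Lemma \ref{lem:round} arises from $\lambda$ by at most $n$ further steps of this kind. At the end of a round, the weights on the list are the unique barycentric coordinates of $\lambda$, so they have polynomial length by Cramer's rule. Within a round, they undergo one split and $O(n)$ steps of the same kind, with directions computed from the listed profiles. All numbers thus have polynomial length.

\paragraph{Step 6: Maximality.}
Let $\lambda'$ be the profile of an offer lottery that dominates the output and has $D(\lambda')\le M$. Couple the choice sets so that $C_k\subseteq C'_k$ for every $k$. Let $R$ be the set of programs $p$ such that $\Pr(p\in C'_k\setminus C_k)>0$ for some $k$. Every member of $R$ is open under $\lambda$, so
\[
\sum_k\mathbb E\,F^R_k(C'_k)\le\sum_{p\in R}M_p=\sum_k\mathbb E\,F^R_k(C_k).
\]
Since $C'_k\setminus C_k\subseteq R$, we also have $F^R_k(C'_k)\ge F^R_k(C_k)$ almost surely. Equality must therefore hold almost surely.

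Take $p\in R$. A student who gains $p$ is either $k(p)$ or ranked below her. In the second case $k(p)$ holds $p$ for sure under $\lambda'$, because $\lambda'$ is orderly. In both cases, $p\in C'_{k(p)}\setminus C_{k(p)}$ with positive probability. By \eqref{eq:squeeze}, $p$ has an $R$-neutral gap. Thus $R$ is neutral, and $Q^*(\lambda)=\emptyset$ forces $R=\emptyset$. Hence $\lambda'=\lambda$, which proves part (c).

\paragraph{Step 7: The lattice.}
This is the argument of Azevedo and Leshno (2016), and it applies to every scheme. By gross substitutes, $D^\nu_p$ is nonincreasing in the cutoffs of other programs. Total demand is the expected number of students with an offer, so it is nondecreasing in all cutoffs.

Take two elements of $MC^\nu$, with coordinatewise maximum $b^+$ and minimum $b^-$. For each $p$, label them $b^1,b^2$ so that $b^1_p\ge b^2_p$ and $D^\nu_p(b^1)\le D^\nu_p(b^2)$. This is possible because a coordinate below $t$ has demand $M_p$, and the labels are free if both coordinates equal $t$. Then
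\[
D^\nu_p(b^+)\le D^\nu_p(b^1)\le D^\nu_p(b^2)\le D^\nu_p(b^-).
\]
Total demand at $b^+$ is at least that at $b^-$, so all these inequalities are equalities. It follows that $b^+,b^-\in MC^\nu$. By continuity $MC^\nu$ is closed. It is thus a nonempty compact sublattice of $\mathbb R^P$, and hence complete.

Finally, let $b$ be the output and take any $b'\in MC^\nu$. Then $b\vee b'\in MC^\nu$, and using the same $U$ shows that its lottery dominates that of $b$. By maximality the two lotteries have the same profile, and so the same mean. Therefore $b'\le b$, which proves part (a). \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Both parts use one observation. Suppose that student $s$ always ranks $p$ first. Suppose also that, if admitted for sure, the students above her at $p$ would create demand $M_p-x$, where $0<x<1$. Then a market-clearing lottery admits $s$ to $p$ with probability exactly $x$. Indeed, if she were never admitted, $p$ would be open and not full. So she is admitted with some probability $y>0$, and those above her are admitted for sure. Capacity gives $y\le x<1$. Then $p$ is open and admits nobody below her, so $y=x$.

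For part (a), let $p$ have capacity one and rank $f$ above $s$. Student $f$ has list $(p)$ with probability $\alpha$ and the empty list otherwise. Student $s$ has list $(p)$. Then $s$ is admitted with probability $1-\alpha>0$, and in such a draw the demand for $p$ is $1+\alpha$.

For part (b), let $m=2\ell+1$ and $x_j=4^{j-m-1}$ for $j=1,\dots,m$. Besides $o$, there are programs $p_1,\dots,p_m$ with capacity one and a program $q$ with capacity $\ell+1$. The students are as follows.
\begin{itemize}
\item Student $s_j$ has list $(p_j,q)$ or $(p_j,p_{j-1})$, each with probability $1/2$. For $j=1$, the second list is just $(p_1)$.
\item Student $f_j$ has list $(p_j)$ with probability $1/2+x_j$ and the empty list otherwise.
\item Student $g$ has list $(q)$.
\end{itemize}
The priority of $p_j$ begins $s_{j+1},f_j,s_j$, with $s_{j+1}$ omitted when $j=m$. The priority of $q$ begins $s_1,\dots,s_m,g$.

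Fix a market-clearing lottery. I show by backward induction that $p_j$ admits $s_j$ with probability $x_j$. At $p_m$, the student above $s_m$ creates demand $3/4=1-x_m$. For $j<m$, since $x_{j+1}=4x_j$, the students above $s_j$ create demand
\[
\tfrac12(1-x_{j+1})+\tfrac12+x_j=1-x_j.
\]
In each case the observation applies.

At $q$, the students $s_j$ create demand $\frac12\sum_j(1-x_j)$. This lies strictly between $\ell$ and $\ell+1$, because $\sum_jx_j<1/3$. By the observation, $q$ admits $g$ with probability strictly between zero and one. So $\bar b_q<t$ in every draw.

Since $x_1>0$, there is a draw in which $p_1$ admits $s_1$. Suppose that in this draw some $p_j$ admits $s_j$ while $p_{j+1}$ does not admit $s_{j+1}$. Then
\[
D_{p_j}(\bar b)=\tfrac12+\big(\tfrac12+x_j\big)+1\ge M_{p_j}+1+4^{-m}.
\]
Otherwise every $s_j$ is admitted to $p_j$. Only $g$ can then choose $q$, so $D_q(\bar b)\le1=M_q-\ell$. Either way, the draw fails to clear up to $(1+4^{-m},\ell)$. \qed

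\subsection{Proof of Proposition \ref{prop:ppad}}

Finding a Nash equilibrium of a two-player game is PPAD-hard (Chen, Deng, and Teng, 2009). By the standard symmetrization, which goes back to Gale, Kuhn, and Tucker (1950), so is finding a symmetric equilibrium of a symmetric two-player game. Let $B$ be the rational $m\times m$ cost matrix of such a game. After a positive affine transformation, its entries are positive and sum to less than $1/2$. Let $\gamma$ be half its smallest entry.

Besides $o$, create programs $p_1,\dots,p_m$ with capacity one, and students $s_v$ and $f_v$ for $v=1,\dots,m$. Student $f_v$ has list $(p_v)$ with probability $1-\gamma$ and the empty list otherwise, and she learns which.

Student $s_u$ has favorite $p_v$ with probability $B_{vu}$, and no favorite with the remaining probability. Her favorite gives utility $1$, program $o$ gives $0$, and all other programs give at most $-1$. She learns the state if $p_u$ admits her, and learns nothing otherwise. When uninformed she chooses $o$, since $B_{vu}<1/2$. When informed she chooses her favorite if it is available, and $o$ otherwise.

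Program $p_v$ ranks first the students $s_u$ with $u\ne v$, then $f_v$, then $s_v$, and then the rest. In a market-clearing lottery, let $y_v$ and $x_v$ be the probabilities that it admits $f_v$ and $s_v$.

If $y_v=0$, then $p_v$ is open and has demand at most $\sum_uB_{vu}<1$, a contradiction. So $p_v$ admits every $s_u$ with $u\ne v$ for sure, and its demand is
\[
(Bx)_v+(1-\gamma)y_v.
\]
If $x_v>0$, then $y_v=1$, and capacity gives $B_{vv}x_v\le\gamma$, so $x_v\le1/2$. Every $p_v$ is therefore open and has demand exactly one. It follows that $(Bx)_v\ge\gamma$ for all $v$, with equality whenever $x_v>0$.

In particular $x\ne0$. The mixed strategy $x/\sum_vx_v$ is supported on cost-minimizing replies to itself, so it is a symmetric equilibrium. The market is built from $B$, and $x$ is read from the lottery, in polynomial time. \qed

\end{document}
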